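# The Exact Minimax Regret of Oblivious Adversarial Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the minimax regret in adversarial bandits where the learner plays $m$ out of $K$ arms in each of $T$ rounds. If $m$, $K/m$ and $mT/K$ tend to infinity, at arbitrary relative rates, then the minimax regret against oblivious adversaries is $(1+o(1))\sqrt{mKT/2}$. In the same limit the minimax pseudo-regret against adaptive adversaries is $(1+o(1))\sqrt{mKT}$. The oblivious optimum is therefore out of reach of any guarantee that also covers adaptive adversaries, including the usual guarantees for Tsallis-INF and its extensions. We attain it by sampling each arm at a rate that follows a branching process with immigration. We also show that the optimal constant can be approached while keeping logarithmic regret in stochastic regimes and square-root dependence on corruptions.

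## 1 Introduction

In prediction with expert advice the minimax regret is known together with its constant: it is asymptotic to $\sqrt{(T/2)\log K}$ (Cesa-Bianchi et al., 1997). Under bandit feedback the published bounds match only in order. Auer et al. (2002) proved the lower bound $\sqrt{KT}/20$, and Audibert and Bubeck (2009) attained this rate with what is now understood as Tsallis entropy regularization. Lattimore and Szepesvári (2019) lowered the upper bound to $\sqrt{2KT}$, and Zimmert and Lattimore (2019) matched its leading term efficiently.

The same regularizer underlies Tsallis-INF, which also has logarithmic regret in stochastic regimes (Zimmert and Seldin, 2021). Masoudian and Seldin (2021) sharpened its guarantees across the range from stochastic to adversarial losses, with leading term $2\sqrt{(K-1)T}$ at the adversarial end. At the stochastic end the best possible constant is classical (Lai and Robbins, 1985), and Riou and Honda (2026) have computed the constant of two-armed Tsallis-INF. We ask for the best possible constant at the adversarial end, and whether this style of analysis can reach it.

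We answer both questions for bandits with multiple plays, also called $m$-set semi-bandits (Uchiya et al., 2010; Kale et al., 2010). For this problem Tsallis regularization gives regret $2\sqrt{2mKT}$ (Audibert et al., 2014). The order $\sqrt{mKT}$ is optimal (Lattimore et al., 2018), and a best-of-both-worlds algorithm is known (Zimmert et al., 2019).

The answer depends on the adversary. Analyses based on unbiased loss estimates work round by round, so they hold whether or not the losses react to the learner. With full information nothing is lost this way, and Gravin et al. (2016) raised the question of whether the same is true for bandits. For switching regret the distinction has been studied by Marinov and Zimmert (2021), Qian and Wei (2026) and Zhang (2026). We measure it exactly for ordinary regret.

| Adversary | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
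| Oblivious | $\Omega(\sqrt{mKT})$ | $2\sqrt{2mKT}$ | $(1+o(1))\sqrt{mKT/2}$ |
| Adaptive | $\Omega(\sqrt{mKT})$ | $2\sqrt{2mKT}$ | $(1+o(1))\sqrt{mKT}$ |

*Table 1: Minimax pseudo-regret when $m$, $K/m$ and $mT/K$ tend to infinity. The last column gives matching upper and lower bounds.*

We make the following contributions; see also Table 1.

1. Our main result is that the minimax regret against oblivious adversaries is $(1+o(1))\sqrt{mKT/2}$. To our knowledge, the leading constant of the minimax expected regret had not been determined for any oblivious adversarial bandit problem.
2. Against adaptive adversaries the minimax pseudo-regret is asymptotically larger by a factor of exactly $\sqrt2$. The upper bound is $\sqrt{m(K-m)T}$ and holds for all $m$, $K$ and $T$.
3. One algorithm comes arbitrarily close to the oblivious constant and also has logarithmic, corruption-robust regret under a self-bounding constraint.

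The main result needs $m\to\infty$, although arbitrarily slowly. We do not determine the oblivious constant for fixed $m$.

## 2 Problem Setting

Let $1\le m<K$. The horizon $T$ is known. In round $t$ the learner selects a set $A_t\subseteq[K]$ of size $m$, while the adversary selects $\ell_t\in[0,1]^K$. The learner incurs and sees $\ell_{t,i}$ for each $i\in A_t$. For a set $J$ of size $m$ let
$$
\mathrm{Reg}_T(J)=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in A_t}\ell_{t,i}-\sum_{j\in J}\ell_{t,j}\Big).
$$
The pseudo-regret is $\overline{\mathrm{Reg}}_T=\max_J\mathrm{Reg}_T(J)$.

An *adaptive* adversary chooses $\ell_t$ as a function of $A_1,\dots,A_{t-1}$ and its own randomness. An *oblivious* adversary fixes the whole sequence in advance, and then pseudo-regret equals expected regret. We write $R^{\rm ada}$ and $R^{\rm obl}$ for the two minimax values.

An adversary satisfies a *$(\Delta,C,T)$ self-bounding constraint* if there are an $m$-set $J^*$ and numbers $\Delta_i>0$ and $C\ge0$ such that
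$$
\overline{\mathrm{Reg}}_T\ge\sum_{t=1}^T\sum_{i=1}^K\Delta_i e_{t,i}-C,\qquad
e_{t,i}=\begin{cases}\mathbb P(i\in A_t),&i\notin J^*,\\ \mathbb P(i\notin A_t),&i\in J^*.\end{cases}\tag{1}
$$
This is the multiple-play form of the condition of Zimmert and Seldin (2021). A stochastic instance with a unique best set satisfies it with $C=0$, where $\Delta_i$ is the distance from the mean of arm $i$ to the midpoint of the $m$-th and $(m+1)$-st best means. Corruptions contribute to $C$.

**Additional notation.** We work with gains $g_{t,i}=1-2\ell_{t,i}\in[-1,1]$, which doubles the regret. Put
$$
\rho=m/K,\qquad N=\rho T,\qquad U=\sqrt{T/\rho}.
$$
Then $\rho U=\sqrt N$, $U\sqrt N=T$ and $mU=K\sqrt N=\sqrt{mKT}$. All limits are taken as
$$
\min\{m,\ 1/\rho,\ N\}\to\infty.\tag{2}
$$
An accuracy parameter, $k$ or $\varepsilon$, is held fixed in this limit, and $o(\cdot)$ is uniform over adversaries. Constants in $O(\cdot)$ are absolute, and those in $O_k(\cdot)$ depend only on $k$.

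## 3 Background: Tsallis-INF as a Market

Tsallis-INF plays arm $i$ with probability proportional to $(\Lambda-\hat G_i)^{-2}$, where $\hat G_i$ estimates the cumulative gain and $\Lambda$ is a normalizer. In the spirit of Whittle (1988), we read $\Lambda$ as a price and the probabilities as the demands of separate agents.

Each arm $i$ has an agent that posts a demand $q_i\in(0,1)$. The demand varies continuously with the price, except at finitely many moments when the agent executes a *trigger*. The price starts at zero. The *lead* $X_i$ is the total gain of arm $i$ in the completed rounds minus $\Lambda$.

> **Algorithm 1 (the market).** For $t=1,\dots,T$:
> 1. Raise $\Lambda$ continuously while $\sum_iq_i>m$, and lower it while $\sum_iq_i<m$. Stop when $\sum_iq_i=m$, and call the resulting demands $q_{t,i}$.
> 2. Draw an $m$-set $A_t$ with $\mathbb P(i\in A_t)=q_{t,i}$, such that the membership indicators have nonpositive pairwise covariances.
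> 3. Play $A_t$ and let every agent update its state.

Step 2 is possible for any marginals that sum to $m$, by dependent rounding (Srinivasan, 2001). The *profit* of agent $i$ is
$$
\Pi_i=\int q_i\,dX_i:=\sum_tq_{t,i}g_{t,i}-\int q_i\,d\Lambda ,
$$
where the last integral runs over all price movements.

**Lemma 1.** *For every $m$-set $J$, with all quantities evaluated at the end of the game,*
$$
2\,\mathrm{Reg}_T(J)\le\sum_{j\in J}\mathbb E[X_j-\Pi_j]-\sum_{i\notin J}\mathbb E[\Pi_i].
$$

*Proof.* The right side minus the left side is $\mathbb E\int(\sum_iq_i-m)\,d\Lambda$. By Step 1, $d\Lambda$ always has the sign of $\sum_iq_i-m$. ∎

Our basic agent is a *tracker*. It holds two numbers $w,b>0$ and demands $q=w/(w+b)$. When the price moves, $b-w$ moves by the same amount and $wb$ stays fixed. Equivalently,
$$
dw=-q\,d\Lambda,\qquad db=(1-q)\,d\Lambda.
$$
For $w\ll b$ this gives the inverse-square demand of Tsallis-INF. After a round in which its arm has gain $g$, the tracker computes
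$$
r=b/w,\qquad u=\sqrt{w^2+1},\qquad v=w-(u-w)/r,
$$
and sets
$$
(w',b')=\begin{cases}(u+g,\ r(u-g))&\text{if the arm was played,}\\ (v,\ rv)&\text{otherwise.}\end{cases}
$$

**Lemma 2.** *If $wb\ge1$, then $w',b'>0$ and*
$$
w'b'\ge wb-1,\qquad \mathbb Ew'=w+qg,\qquad \mathbb Eb'=b-(1-q)g.
$$
*Suppose a tracker starts at a stopping time $\tau$ from $(w_0,b_0)$ with $w_0b_0=T$. Against any adversary, its subsequent profit $\Pi$ satisfies*
$$
\mathbb E\Pi\ge-\mathbb Ew_0,\qquad \mathbb E[X({\rm end})-X(\tau)-\Pi]\le\mathbb Eb_0 .
$$

The proof is in Appendix A. A tracker thus insures the learner against its arm, with premium $w_0$ and deductible $b_0=T/w_0$. Lattimore (2015) showed that a product trade-off of this kind is intrinsic to bandits.

## 4 Main Results

### 4.1 The minimax regret against oblivious adversaries

**Theorem 3.** *In the limit (2),*
$$
R^{\rm obl}=(1+o(1))\sqrt{mKT/2}.
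$$

The proof is in Section 5. For the upper bound, every agent in Algorithm 1 starts as a *searcher*, and buys insurance only when its arm turns out to need it. A searcher has a large integer parameter $k$, and we set
$$
c=k^2,\qquad \delta=k^{-3},\qquad B=k^{11},\qquad \alpha=1/\sqrt2 .
$$
The rounds are split into $B$ consecutive *windows* whose lengths differ by at most one. We write $\xi=X/U$ for the normalized lead.

> **Algorithm 2 (a searcher).** The state consists of an estimate $\hat\xi$, an anchor $a$ and a *test account* $W$, all initially zero. If $h$ rounds of the current window remain to be played, the *alarm account* is
> $$Y=k\exp\big(k^4(\hat\xi-a-\delta)+2Bh/T\big).$$
> The demand is $q=\rho\,(\delta+k^4Y+cW)$.
>
> - **Price movements.** Update by $d\hat\xi=-d\Lambda/U$ and $dW=-cW\,d\Lambda/U$.
> - **Observations.** If the arm is played and has gain $g$, make an independent three-way draw. With probability $\rho\delta/q$ the pull is a *survey pull*, and $\hat\xi\leftarrow\hat\xi+g/(\delta\sqrt N)$. With probability $\rho cW/q$ it is a *test pull*, and $W\leftarrow\max\{0,W+g/\sqrt N\}$. Otherwise the observation is discarded.
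> - **Triggers.** These fire as soon as their conditions hold, with priority in the order listed.
>   1. If $W\ge k$ or $\hat\xi\ge a+\delta$, exit with $d=1/k$.
>   2. If $|\hat\xi|\ge k^2$, exit with $d=k^2/2$.
>   3. If $\hat\xi\le a-\delta$, reset $a\leftarrow\hat\xi$.
> - **End of a window.** After the update and triggers of its last round, deposit $\alpha/B$ into $W$, reset $a\leftarrow\hat\xi$, and check the triggers again.
>
> On exit the agent permanently becomes a tracker, with $(w_0,b_0)=(\sqrt N/d,\ dU)$.

While an agent is searching, $Y\le e^4k$ and $W\le k$, so its demand is below one for small $\rho$. Trigger 3 fires at most $2k^5$ times per window. A sufficiently long price movement in one direction makes every searcher exit and then drives the total demand towards $0$ or $K$. Hence Step 1 of Algorithm 1 always terminates.

### 4.2 Adaptive adversaries and the self-bounding regime

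**Theorem 4.** *For all $m$, $K$ and $T$ we have $R^{\rm ada}\le\sqrt{m(K-m)T}$. In the limit (2),*
$$
R^{\rm ada}=(1+o(1))\sqrt{mKT}.
$$

Thus $R^{\rm ada}/R^{\rm obl}\to\sqrt2$. No choice of regularizer, learning rate or estimator can give the constant of Theorem 3 through an analysis that remains valid for adaptive adversaries.

**Theorem 5.** *For every $\varepsilon>0$ there are constants $L$ and $n_0$ and an algorithm with the following guarantees whenever $\min\{m,1/\rho,N\}\ge n_0$. Against every oblivious adversary,*
$$
\overline{\mathrm{Reg}}_T\le(1+\varepsilon)\sqrt{mKT/2}.
$$
*Against every adaptive adversary that satisfies (1), with $S=\sum_i1/\Delta_i$,*
$$
\overline{\mathrm{Reg}}_T\le L^2S(1+\log T)+L\sqrt{CS(1+\log T)} .
$$
*The algorithm uses neither $\Delta$ nor $C$.*

Theorems 4 and 5 are proved in Appendices B and C.

## 5 Proofs

### 5.1 Overview of the Key Ideas Behind the Proof of Theorem 3

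This subsection is informal. We measure regret in gains and in units of $\sqrt{mKT}$. Starting every arm as a tracker with deductible $dU$ costs $1/d+d\ge2$. We want to reach $\sqrt2$.

**(a) A test is cheaper than insurance.** The test account behaves like a branching diffusion with immigration (Feller, 1951; Kawazu and Watanabe, 1971). If the lead follows a fixed path, then $W$ is roughly gamma distributed with shape $2\alpha/c$ and scale about $e^{c\xi}$. So the arm is still searching at lead $z$ with probability about $e^{-2\alpha z}$. The expected lead at exit is about $1/(2\alpha)$, and the deposits cost $\alpha$. An account that reaches $k$ has earned the premium for a deductible of only $1/k$. The total cost is $\alpha+1/(2\alpha)=\sqrt2$.

**(b) Sudden rises are cheap to detect.** The test is efficient only if the lead does not rise much inside one window. The alarm account turns such a rise into a full premium, starting from exponentially little capital. This is why the theorem needs no upper limit on $T$.

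**(c) The price cannot act against many arms at once.** The lead is not a fixed path, because the price depends on all the tests. However, only $O_k(1)$ rounded price paths are relevant. We analyze each of them and use concentration over the $m$ arms of the comparator. This is the only step of the upper bound that uses obliviousness or $m\to\infty$.

Sampling by branching appears in the birth-and-death urn of Ivanova et al. (2000), and the anchor is a form of the change detector of Page (1954). Step (c) adapts the description-length argument of Dwork et al. (2015).

### 5.2 Proof of the Upper Bound in Theorem 3

Let $\tau_i$ be the moment at which agent $i$ exits, and let $d_i$ be its value of $d$. If the agent never exits, let $\tau_i$ be the end of the game and put $d_i=0$. Once the adversary's randomness is fixed there are finitely many histories, so optional stopping applies throughout.

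#### The cost of searching

**Lemma 6.** *Against any adversary, for every $m$-set $J$,*
$$
\frac{2\,\mathrm{Reg}_T(J)}{\sqrt{mKT}}\le\alpha+\frac1m\sum_{j\in J}\mathbb E[\xi_j(\tau_j)+d_j]+O(1/k)+o(1).
$$

*Proof.* Fix an arm. Its profit up to $\tau$, divided by $\sqrt N$, is
$$
\delta\,\xi(\tau)+\int_0^\tau k^4Y\,d\xi+\int_0^\tau cW\,d\xi .\tag{3}
$$
We bound the three terms separately.

*The survey.* The change $\zeta$ of $\hat\xi$ in one round satisfies, conditionally on the past and on $g$,
$$
\mathbb E\zeta=g/U,\qquad \mathbb E\zeta^2\le k^3/T,\qquad |\zeta|\le k^3/\sqrt N=o(1).\tag{4}
$$
Price movements change $\hat\xi$ and $\xi$ equally. So $M=\hat\xi-\xi$, stopped at $\tau$, is a martingale, and
$$
\mathbb E\xi(\tau)=\mathbb E\hat\xi(\tau)\in[-k^2-1,\ k^2+1].\tag{5}
$$
The first term of (3) therefore has expectation at least $-O(1/k)$.

*The alarm.* During price movements $dY=k^4Y\,d\xi$. In a round, (4) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
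$$
\mathbb EY'\le Ye^{-2B/T}\big(1+k^4g/U+B/T\big)\le Y\big(1+k^4g/U\big).
$$
The last step holds once $k^4/U\le1/2$. Thus $Y-\int k^4Y\,d\xi$ is a supermartingale apart from resets of the anchor. There are at most $(2k^5+2)B$ resets, counting the initialization, and each leaves $Y\le ke^{4-k}$. The second term of (3) therefore has expectation at least $\mathbb EY(\tau)-O(1/k)$.

*The test.* The process $W-\int cW\,d\xi$ is a martingale apart from deposits and truncations at zero. The deposits total at most $\alpha$. A truncation adds at most $1/\sqrt N$. It occurs at most once per window, because $W$ then stays zero until the next deposit. The third term of (3) therefore has expectation at least $\mathbb EW(\tau)-\alpha-o(1)$.

On exit, the premium divided by $\sqrt N$ is $1/d\le Y(\tau)+W(\tau)+2/k^2$. Hence the search profit minus the premium has expectation at least $-\sqrt N\alpha'$, where $\alpha'=\alpha+O(1/k)+o(1)$. Lemma 2 now gives
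$$
\mathbb E\Pi_i\ge-\sqrt N\alpha',\qquad
\mathbb E[X_j-\Pi_j]\le U\,\mathbb E[\xi_j(\tau_j)+d_j]+\sqrt N\alpha'.
$$
Substitute these bounds into Lemma 1. ∎

#### Reduction to the ends of the windows

Call an arm *accurate* if $|M|\le k^2/4$ at all times and, within each window, $M$ stays within $\delta/2$ of its value at the start of that window.

By (4), for each fixed $\beta$ and all large $N$, an increment of $M$ satisfies $\mathbb Ee^{\beta\Delta M}\le e^{\beta^2k^3/T}$. A window has at most $2T/B$ rounds. The maximal inequality for nonnegative supermartingales therefore bounds the probability that an arm is inaccurate by
$$
\pi_k=2e^{-k/64}+2Be^{-k^2/32}.
$$
We always have $\xi(\tau)+d\le2k^2+|M(\tau)|$, and $\mathbb EM(\tau)^2\le k^3$. Hence
$$
\mathbb E[\xi(\tau)+d;\ \text{inaccurate}]\le2k^2\pi_k+\sqrt{k^3\pi_k}=O(1/k).\tag{6}
$$

*Checkpoint $0$* is the start of the game. *Checkpoint $n$* is the end of window $n$, after the deposit and its triggers and before the price moves again. Let $H$ be the largest value of $\xi$ over the checkpoints at which the arm is still searching. For an accurate arm, $0\le H\le2k^2$.

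Within a window the anchor never increases, and a searcher has $|\hat\xi-a|<\delta$ once its triggers have been executed. So $\hat\xi$ rises by less than $2\delta$ between any two such moments of a window. If an accurate arm is searching at checkpoint $n$, it follows that
$$
\xi\ \ge\ \xi(\text{checkpoint }n)-3\delta
\quad\text{at checkpoint }n-1\text{ and before each play in window }n.\tag{7}
$$

Similarly, $\hat\xi(\tau)$ exceeds its value at the last checkpoint survived by at most $\delta+o(1)$. So an accurate arm has $\xi(\tau)\le H+3\delta$. If it exits by trigger 2 with $\hat\xi\le-k^2$, then $\xi(\tau)+d<0$. If it exits by trigger 2 with $\hat\xi\ge k^2$, then $H\ge k^2/2$. In all cases an accurate arm satisfies
$$
\xi(\tau)+d\le H+3\delta+1/k+k^2\,\mathbb 1(H\ge k^2/2).\tag{8}
$$

#### An exponential tail for the missed lead

**Lemma 7.** *Let $\eta=2\alpha e^{-6/k}$. For every oblivious adversary and every $m$-set $J$, uniformly in $z>0$,*
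$$
\frac1m\sum_{j\in J}\mathbb P(j\text{ is accurate and }H_j\ge z)\le e^{O(1/k)}e^{-\eta z}+k^{-3}+o(1).
$$

*Proof.* **Step 1: few price paths are relevant.** Let $G_{j,n}$ be the total gain of arm $j$ in the first $n$ windows, divided by $U$. These numbers are deterministic because the adversary is oblivious.

Call a point of $\delta\mathbb Z$ *$n$-crowded* if it is within $2k^2$ of $G_{j,n}$ for at least $m/k^3$ arms $j\in J$. Each arm is that close to at most $4k^5+1$ points, so at most $k^3(4k^5+1)$ points are $n$-crowded. A *path* is a sequence $\lambda=(\lambda_1,\dots,\lambda_\nu)$, with $0\le \nu\le B$, in which each $\lambda_n$ is $n$-crowded. The set of paths is deterministic and has size $O_k(1)$.

Round $\Lambda/U$ at checkpoints $1,\dots,B$ to the nearest point of $\delta\mathbb Z$. Let $\lambda^*$ be the longest initial segment of the resulting sequence that is a path, and let $\nu^*$ be its length. An accurate searcher has $|\xi|\le5k^2/4$. Therefore fewer than $m/k^3$ accurate arms of $J$ are still searching at checkpoint $\nu^*+1$, if that checkpoint exists.

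Fix a path $\lambda$ and an arm $j\in J$. Put $x_n=G_{j,n}-\lambda_n$, and let $\kappa$ be the first $n\ge1$ with $x_n\ge z-\delta$. Call $j$ *eligible* for $\lambda$ if $\kappa$ exists, $x_1\le4\delta$, and $|x_n|\le2k^2$ for all $n\le\kappa$. Eligibility is deterministic. An eligible arm *follows* $\lambda$ if, for every $n\le\kappa$:

- before each play in window $n$, it is searching and $\xi\ge x_n-4\delta$;
- at checkpoint $n$, it is searching and $|\xi-x_n|\le\delta$.

By (7), an accurate arm that is searching with $\xi\ge z$ at a checkpoint $n\le \nu^*$ follows $\lambda^*$. Thus
$$
\#\{j\in J:\ j\text{ accurate},\ H_j\ge z\}\le m/k^3+\max_\lambda\#\{j\in J:\ j\text{ follows }\lambda\}.\tag{9}
$$

**Step 2: a potential for a fixed path.** Fix $\lambda$ and an eligible $j$, and let
$$
V=We^{-c\xi}.
$$
Price movements leave $V$ unchanged. Define a deterministic clock by $s_0=0$ and $s_t-s_{t-1}=e^{-cx_n}/T$ for $t$ in window $n\le\kappa$. Let $t_n$ be the last round of window $n$, with $t_0=0$, and set
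$$
\gamma=\frac c2e^{4/k},\qquad
\theta_t=\frac1{k^2e^{-cx_\kappa}+\gamma(s_{t_\kappa}-s_t)},\qquad
\sigma_n=\frac\alpha Be^{-cx_n-1/k}.
$$
After $t$ completed rounds define
$$
F=\exp\Big(-\theta_tV-\sum_n\theta_{t_n}\sigma_n\Big)\in[0,1],
$$
where the sum is over those $n\le\kappa$ whose deposit has not yet been made. Set $F$ permanently to zero as soon as a condition for following $\lambda$ fails. Freeze it after checkpoint $\kappa$.

Recall that $c\delta=1/k$. If $\xi\le x_n+\delta$, then deposit $n$ raises $V$ by at least $\sigma_n$. So neither price movements nor deposits increase $F$.

Consider a round $t$ of window $n$ that begins with $F>0$. By eligibility, $e^{-c\xi}$, $V$ and $\theta_t$ are all $O_k(1)$. Let $I$ be the indicator of a test pull, so that $\mathbb EI=\rho cW$. After the round, $V'\ge V+D$, where
$$
D=\big(V+Ig\,e^{-c\xi}/\sqrt N\big)e^{-cg/U}-V.
$$
We have $|D|=o(1)$. Since $\rho/\sqrt N=1/U$ and $U^{-2}=\rho/T=o(1/T)$,
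$$
\mathbb ED=V\big[(1+cg/U)e^{-cg/U}-1\big]=o(1/T),
$$
$$
\mathbb ED^2\le cVe^{-c\xi}/T+o(1/T)\le2\gamma V(s_t-s_{t-1})+o(1/T).
$$
The last inequality uses $\xi\ge x_n-4\delta$. The definition of $\theta_t$ gives
$$
\theta_t-\theta_{t-1}=\gamma\theta_t^2(s_t-s_{t-1})+O_k(T^{-2}).
$$
A second-order expansion now yields
$$
\mathbb Ee^{-\theta_tV'}\le e^{-\theta_tV}\big(1+(\theta_t-\theta_{t-1})V+o(1/T)\big)\le e^{-\theta_{t-1}V}+o(1/T).
$$

Given the past, $V'$ is a function of $I$ alone, and its two possible values differ by $O_k(N^{-1/2})$. Summing over the rounds, we obtain
$$
F_j^{\rm final}\le F_j^{\rm initial}+o(1)+\sum_tf_{t,j}\,(I_{t,j}-p_{t,j}).\tag{10}
$$
Here the coefficients $f_{t,j}=O_k(N^{-1/2})$ are predictable, and $p_{t,j}=O_k(\rho)$ is the conditional probability of a test pull.

**Step 3: the initial and final values.** If $j$ follows $\lambda$, then at checkpoint $\kappa$ we have $W<k$ and $\xi\ge x_\kappa-\delta$. Hence $\theta_{t_\kappa}V\le e^{1/k}/k\le2/k$, and
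$$
F^{\rm final}\ge e^{-2/k}\,\mathbb 1(j\text{ follows }\lambda).\tag{11}
$$

For large $T$ each window has at most $e^{1/k}T/B$ rounds, so $\sigma_n\ge\alpha e^{-2/k}(s_{t_n}-s_{t_{n-1}})$. Since $\theta$ increases with the clock,
$$
\sum_{n\le\kappa}\theta_{t_n}\sigma_n
\ge\alpha e^{-2/k}\int_0^{s_{t_\kappa}}\frac{ds}{k^2e^{-cx_\kappa}+\gamma(s_{t_\kappa}-s)}
\ge\frac\eta c\log\frac{\gamma s_{t_\kappa}e^{cx_\kappa}}{k^2}.
$$
From $x_1\le4\delta$ we get $s_{t_\kappa}\ge s_{t_1}\ge e^{-4/k}/(2B)$. The argument of the logarithm is thus at least $e^{cx_\kappa}/(4B)$. Since $x_\kappa\ge z-\delta$,
$$
F^{\rm initial}\le\exp\Big(-\eta\Big(z-\delta-\frac{\log(4B)}{c}\Big)\Big)=e^{O(1/k)}e^{-\eta z}.\tag{12}
$$

**Step 4: concentration.** Let $Q_\lambda$ be the sum of the martingale terms in (10) over the arms eligible for $\lambda$. By Lemma 9 in Appendix A,
$$
\mathbb EQ_\lambda^2\le3\,\mathbb E\sum_{t}\sum_{j}f_{t,j}^2p_{t,j}=O_k(Tm\rho/N)=O_k(m).
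$$
There are $O_k(1)$ paths, so $\mathbb E\max_\lambda|Q_\lambda|=O_k(\sqrt m)=o(m)$. Combining this with (9)–(12) proves the lemma. ∎

#### Completing the upper bound

Integrate Lemma 7 over $0<z\le2k^2$, and also apply it at $z=k^2/2$. With (6) and (8) this gives
$$
\frac1m\sum_{j\in J}\mathbb E[\xi_j(\tau_j)+d_j]\le\frac1{2\alpha}+O(1/k)+o(1).
$$
By Lemma 6 and $\alpha+1/(2\alpha)=\sqrt2$,
$$
\overline{\mathrm{Reg}}_T\le\big(1+O(1/k)+o(1)\big)\sqrt{mKT/2}.\tag{13}
$$
Since $k$ is arbitrary, the upper bound follows. ∎

### 5.3 Proof of the Lower Bound in Theorem 3

#### Reduction to one arm

Fix $\varepsilon\in(0,1)$. Declare each arm *good* independently with probability $\rho$, and *bad* otherwise. Draw the gains from $\{-1,1\}$ independently, with mean $\mu_{t,i}$ for a good arm and $-\mu_{t,i}$ for a bad one. We require $0\le\mu_{t,i}\le1/(\varepsilon\sqrt N)$.

Let $\mathbb P_i^+$ and $\mathbb P_i^-$ be the laws given that arm $i$ is good or bad. The expected gain of all the good arms minus that of the learner is $\sum_i\mathcal R_i$, where
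$$
\mathcal R_i=\sum_t\Big(\rho\,\mathbb E_i^+[\mu_{t,i}\mathbb 1(i\notin A_t)]+(1-\rho)\,\mathbb E_i^-[\mu_{t,i}\mathbb 1(i\in A_t)]\Big).
$$
The set of good arms can be turned into an $m$-set by adding or deleting at most $\sqrt m$ arms in expectation. This changes its expected gain by at most $\sqrt m\,U/\varepsilon=o(mU)$. Consequently some adversary in this family forces
$$
2\,\overline{\mathrm{Reg}}_T\ge\sum_i\mathcal R_i-o(\sqrt{mKT}).\tag{14}
$$
This argument also applies when $\mu_{t,i}$ depends on past observations. When the $\mu_{t,i}$ are deterministic, averaging shows that some fixed loss sequence satisfies (14).

#### A gap that grows with time

Let $T_1=\lfloor(1-\varepsilon)T\rfloor$ and $y_t=1-t/T$. For every arm take
$$
\mu_t=\frac1{y_t\sqrt{2N}}\quad(t\le T_1),\qquad \mu_t=0\quad(t>T_1).
$$
Fix $i$ and write $p_t=\mathbb P_i^-(i\in A_t)$. Let $D_t$ be the relative entropy of $\mathbb P_i^-$ with respect to $\mathbb P_i^+$, restricted to the types of the other arms, the observations before round $t$, and $A_t$. By the chain rule,
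$$
D_t=\sum_{s<t}p_s\mu_s\log\frac{1+\mu_s}{1-\mu_s}=(2+o(1))\sum_{s<t}p_s\mu_s^2 .
$$
The Donsker–Varadhan inequality and $\log x\le x-1$ give $\mathbb E_i^-f\le D_t+\mathbb E_i^+e^f-1$. Take $f=\log(1/y_t)$ when $i\notin A_t$, and $f=\log\rho$ otherwise. For $t\le T_1$ we obtain
$$
\frac{\mathbb P_i^+(i\notin A_t)}{y_t}\ge1-\rho+\log\frac1{y_t}-D_t-p_t\log\frac1{\rho\varepsilon}.\tag{15}
$$
Multiply by $\rho\mu_ty_t=\rho/\sqrt{2N}$ and sum over $t\le T_1$. Since $T_1-s\le(1-\varepsilon)Ty_s$,
$$
\frac\rho{\sqrt{2N}}\sum_{t\le T_1}D_t\le(1-\varepsilon+o(1))\sum_tp_t\mu_t .
$$
The last term of (15) costs at most $\rho\log(1/(\rho\varepsilon))\sum_tp_t\mu_t=o(1)\sum_tp_t\mu_t$. The term $(1-\rho)\sum_tp_t\mu_t$ of $\mathcal R_i$ eventually covers both of these costs. Therefore
$$
\mathcal R_i\ge\frac\rho{\sqrt{2N}}\sum_{t\le T_1}\Big(1-\rho+\log\frac1{y_t}\Big)
=\sqrt{\frac N2}\Big(\int_\varepsilon^1\Big(1+\log\frac1y\Big)dy-o(1)\Big).
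$$
The integral tends to $2$ as $\varepsilon\to0$. Since $K\sqrt N=\sqrt{mKT}$, (14) gives $R^{\rm obl}\ge(1-o(1))\sqrt{mKT/2}$. ∎

**Remark 8.** For $m=1$, the same inequality gives $R^{\rm obl}\ge(\frac12-o(1))\sqrt{KT}$ as $K$ and $T/K$ grow. Make one uniformly chosen arm good, and use the law with no good arm in place of $\mathbb P_i^-$. For $t\le T_1$ take $y_t=\sqrt{1-t/T}$ and $\mu_t=1/(2y_t\sqrt N)$. Averaged over $i$, we have $p_t=\rho$ and $D_t=\log(1/y_t)+o(1)$. By (15), the good arm is missed with probability at least $(1-o(1))y_t$, and each miss costs $\mu_t$ in loss. Sum over $t$ and let $\varepsilon\to0$.

## 6 Discussion

With many plays among many more arms, the minimax constant is $1/\sqrt2$ against oblivious adversaries and $1$ against adaptive ones. The first is attained by a test whose state an oblivious adversary cannot see. The second is attained by a Tsallis-type rule.

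Three limitations remain.

- For fixed $m$, our concentration argument over the comparator is unavailable. For $m=1$ and large $K$ and $T/K$, Remark 8 and Theorem 4 only place the oblivious constant in $[\frac12,1]$.
- The algorithm is designed to identify the limit. It uses the horizon, and the proof gives a very slow rate of convergence.
- The constant $L$ in Theorem 5 grows as $\varepsilon$ shrinks, and we do not know whether this is necessary.

## Appendix A. Technical Lemmas

*Proof of Lemma 2.* We have $u>1$ and $u-w\le1/(2w)$. Hence $u\pm g>0$ and $v\ge w-1/(2b)>0$. If the arm is played, then $w'b'=r(u^2-g^2)\ge rw^2=wb$. Otherwise
$$
w'b'=rv^2\ge rw^2-2w(u-w)\ge wb-1.
$$
Since $qr=1-q$, we have $qu+(1-q)v=w$, which gives both expectations.

A tracker started with $w_0b_0=T$ therefore has $wb\ge1$ before every round. The processes $w-\Pi$ and $b+X-\Pi$ are constant during price movements and are martingales across rounds. The last two claims follow because $w,b>0$ at the end. ∎

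**Lemma 9.** *Let $\chi_1,\dots,\chi_K$ be indicators with constant sum and nonpositive pairwise covariances. Obtain $I_i$ by multiplying $\chi_i$ by an independent Bernoulli variable, and let $p_i=\mathbb EI_i$. Then for all real $f_i$,*
$$
\mathrm{Var}\Big(\sum_if_iI_i\Big)\le3\sum_if_i^2p_i.
$$

*Proof.* Each row of the covariance matrix of $\chi$ sums to zero. So for any real $a_i$,
$$
\mathrm{Var}\Big(\sum_ia_i\chi_i\Big)=-\sum_{i<j}\mathrm{Cov}(\chi_i,\chi_j)(a_i-a_j)^2\le2\sum_ia_i^2\,\mathbb E\chi_i .
$$
Taking $a_i=f_ip_i/\mathbb E\chi_i$ bounds the variance of $\mathbb E[\sum_if_iI_i\mid\chi]$ by $2\sum_if_i^2p_i$. The expected conditional variance is at most $\sum_if_i^2p_i$. ∎

## Appendix B. Proof of Theorem 4

**Upper bound.** Start every agent as a tracker with $w_0=\sqrt{mT/(K-m)}$ and $b_0=T/w_0$. Lemmas 1 and 2 give
$$
2\,\overline{\mathrm{Reg}}_T\le(K-m)w_0+mb_0=2\sqrt{m(K-m)T}.
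$$

**Lower bound.** We use the prior of Section 5.3 with means that depend on the history. Fix an arm $i$, and let $Z_t$ be the likelihood ratio of $\mathbb P_i^+$ to $\mathbb P_i^-$ on the observations through round $t$. It starts at one and is multiplied by $(1+\mu g)/(1-\mu g)$ whenever the arm is played.

Put $\beta_t=2\sqrt{N(1-(1-\varepsilon)t/T)}$. Call the arm *active* in round $t$ if $\varepsilon<Z_{t-1}<1/\varepsilon$, and set
$$
\mu_{t,i}=\frac{2(1-\varepsilon)}{\beta_t\sqrt{Z_{t-1}}}\ \text{ if it is active},\qquad \mu_{t,i}=0\ \text{ otherwise}.
$$
Then $\mu_{t,i}\le1/(\varepsilon\sqrt N)$, as required. Write $Z=Z_{t-1}$ and $\mu=\mu_{t,i}$. A change of measure gives
$$
\mathcal R_i=\sum_t\mathbb E_i^-\big[\rho Z\mu+\mathbb 1(i\in A_t)(1-\rho-\rho Z)\mu\big].
$$

Suppose the arm is active. Since $\beta_{t-1}^2-\beta_t^2=4(1-\varepsilon)\rho$, we have $\rho Z\mu\ge(\beta_{t-1}-\beta_t)\sqrt Z$. If the arm is played, the conditional mean of $\sqrt{Z_t}$ under $\mathbb P_i^-$ is $\sqrt{Z(1-\mu^2)}$, and eventually
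$$
\beta_t\sqrt Z\big(1-\sqrt{1-\mu^2}\big)=(1-\varepsilon+o(1))\mu\le(1-\rho-\rho Z)\mu .
$$
So in an active round the summand is at least the expected decrease of $\beta_t\sqrt{Z_t}$.

In an inactive round the summand is zero and the decrease is $(\beta_{t-1}-\beta_t)\sqrt Z$. In such a round $\sqrt Z\le\sqrt\varepsilon(1+Z)$. Using $\mathbb E_i^-Z_t=1$ and telescoping, we get
$$
\mathcal R_i\ge\beta_0-\beta_T-2\sqrt\varepsilon\,\beta_0=2\sqrt N\,(1-3\sqrt\varepsilon).
$$
Apply (14) and let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 5

**First phase.** Run Algorithm 1 with trackers. Before the price is adjusted for round $t$, shift $w$ and $b$ of each tracker by a common amount so that both are positive and $wb=t$. Initially $w=b=1$. Let
$$
\Gamma_t=2\sum_{s\le t}\sum_i\sqrt{q_{s,i}(1-q_{s,i})/s}.
$$
The phase ends after the first round $\tau$ with $\Gamma_\tau\ge\sqrt{mKT}/k$. If there is no such round, then $\tau=T$.

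We claim that the regret of this phase against any $m$-set $J$ is at most $\mathbb E\Gamma_\tau$. Let
$$
\Phi=\sum_{i\notin J}w_i+\sum_{j\in J}b_j\ge0.
$$
By Lemma 2, the expected decrease of $\Phi$ during a play is the regret of that round, measured in gains. For any $p\in[0,1]^K$ with $\sum_ip_i=m$,
$$
\Phi=\sum_i\big((1-p_i)w_i+p_ib_i\big)+\sum_i\big(\mathbb 1(i\in J)-p_i\big)(b_i-w_i).
$$
The second sum is unchanged by the shifts and by price movements.

Take $p=q_t$. After round $t-1$ we have $w_ib_i\ge t-2$. By the AM–GM inequality, the first sum is then at least $2\sqrt{t-2}\sum_i\sqrt{p_i(1-p_i)}$. Just before play $t$ it equals $2\sqrt t\sum_i\sqrt{p_i(1-p_i)}$. So for $t\ge2$ the increase of $\Phi$ between plays is at most $2(\Gamma_t-\Gamma_{t-1})$. Just before the first play, $\Phi=\Gamma_1$. The claim follows by optional stopping.

**Second phase.** If rounds remain, start Algorithms 1 and 2 afresh with horizon $T$. For the analysis, pad the remaining sequence with zero gains.

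For an oblivious adversary the remaining sequence is fixed given $\tau$, so (13) applies to the second phase. Also $\Gamma_\tau\le\sqrt{mKT}/k+2\sqrt{mK}$. Choosing $k$ and then $n_0$ large proves the first assertion.

For an adaptive adversary, Lemma 6 and (5) bound the conditional regret of the second phase by $k^2\sqrt{mKT}$. Whenever this phase takes place, that bound is at most $k^3\Gamma_\tau$. Moreover $\mathbb E[q_{t,i}(1-q_{t,i})]\le e_{t,i}$. With $L=2(1+k^3)$ we obtain
$$
\overline{\mathrm{Reg}}_T\le(1+k^3)\,\mathbb E\Gamma_\tau\le L\sum_{t=1}^T\sum_{i=1}^K\sqrt{e_{t,i}/t}.
$$
This is the multiple-play form of the condition studied by Masoudian and Seldin (2021). By the Cauchy–Schwarz inequality and (1),
$$
\overline{\mathrm{Reg}}_T\le L\sqrt{S(1+\log T)\big(\overline{\mathrm{Reg}}_T+C\big)}.
$$
Solving for $\overline{\mathrm{Reg}}_T$ gives the second assertion. ∎
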